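\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\begin{description}\item[($Proof$)]}{\qed\end{description}}

\newcommand{\alc}{$\mathcal{ALC}$}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Luk}{\textnormal{\L}}
\newcommand{\Goe}{\textnormal{G}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{On the Degrees of Undecidability of Fuzzy Description Logics with GCIs under Continuous $t$-norms}
\author{Claude}
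\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decidability of fuzzy \alc\ with General Concept Inclusions (GCIs) is well understood when only witnessed models are admitted. We classify its complexity over arbitrary $[0,1]$-valued models, for every continuous $t$-norm, in the language with residual implication and axioms of degree $1$. Knowledge base satisfiability is \ExpTime-complete if the $t$-norm is the minimum near $0$, $\Pi^0_1$-complete if it starts with a \L ukasiewicz component, and $\Sigma^1_1$-hard otherwise. Entailment is \ExpTime-complete for the G\"odel $t$-norm $\Goe$, $\Pi^0_2$-complete for the \L ukasiewicz $t$-norm $\Luk$ and the ordinal sum $\Goe\oplus\Luk$, and $\Pi^1_1$-hard for every other isomorphism type. The $\Sigma^1_1$ and $\Pi^1_1$ bounds are tight for computable $t$-norms. In particular, under Product Logic, giving up witnessed models moves satisfiability from \ExpTime\ to $\Sigma^1_1$-complete. We also show that $\Goe$, $\Luk$ and $\Goe\oplus\Luk$ are exactly the continuous $t$-norms whose first-order tautologies form an arithmetical set, which settles the cases left open by Montagna.
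\end{abstract}

\section{Introduction}

\emph{Description Logics} (DLs)~\cite{Handbook} owe much of their success to the fact that reasoning stays decidable in the presence of \emph{General Concept Inclusions} (GCIs). \emph{Fuzzy} DLs (FDLs) replace the two truth values by $[0,1]$ and compute the connectives from a continuous $t$-norm~\cite{Hajek05}. A basic question about them is how the cost of reasoning depends on the $t$-norm.

The first negative answers are due to Baader and Pe\~naloza~\cite{BP11}, for an extension of \alc\ under Product Logic, and to Cerami and Straccia~\cite{CS11}, for \alc\ under \L ukasiewicz Logic. Borgwardt, Distel and Pe\~naloza~\cite{BDP15} then drew an almost complete map of the decidable cases. For the language used here, satisfiability in \emph{witnessed} models is undecidable if the $t$-norm starts with a \L ukasiewicz component, and otherwise it reduces to classical \alc\ and is \ExpTime-complete.

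However, a witnessed model has to attain every infimum and supremum that interprets a quantifier, and this requirement is not part of the semantics of fuzzy logic. Without it, the reduction of~\cite{BDP15} to classical reasoning applies only in the absence of value restrictions. The G\"odel $t$-norm has been treated separately~\cite{BDP14}, but as far as we know the decidability of satisfiability has remained open even for the product. Little is known, too, about \emph{how} undecidable the undecidable problems are. Vidal~\cite{Vidal22} proved that the global modal \L ukasiewicz and Product Logics, which amount to entailment from GCIs with one role, are not recursively enumerable.

In this paper we classify both problems over arbitrary models, for all continuous $t$-norms. We use \alc\ with residual implication and axioms of degree $1$. The results are as follows, where $\Goe\oplus\Luk$ is the $t$-norm that is the minimum on $[0,\frac12]$ and a copy of the \L ukasiewicz $t$-norm on $[\frac12,1]$.

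\begin{center}
\begin{tabular}{ll}
\hline
The $t$-norm & Satisfiability (Theorem~\ref{thm:sat})\\
\hline
starts with $\Goe$ & \ExpTime-complete\\
starts with $\Luk$ & $\Pi^0_1$-complete\\
any other & $\Sigma^1_1$-hard\\
\hline
\end{tabular}

\medskip
\begin{tabular}{lll}
\hline
Up to isomorphism & Entailment (Theorem~\ref{thm:ent}) & First-order validity (Theorem~\ref{thm:fo})\\
\hline
$\Goe$ & \ExpTime-complete & $\Sigma^0_1$-complete\\
$\Luk$ or $\Goe\oplus\Luk$ & $\Pi^0_2$-complete & $\Pi^0_2$-complete\\
any other & $\Pi^1_1$-hard & $\Pi^1_1$-hard\\
\hline
\end{tabular}
\end{center}

\noindent The bounds in the two last rows are tight if the $t$-norm is computable. So, for the product, the restriction to witnessed models turns a $\Sigma^1_1$-complete problem into one solvable in exponential time.

The last column answers an older question of Mathematical Fuzzy Logic. Its entries for $\Goe$ and $\Luk$ are classical~\cite{Hajek98,Ragaz81}. H\'ajek~\cite{Hajek01} and Montagna~\cite{Montagna01} showed that satisfiability and validity, respectively, are not arithmetical in first-order Product Logic. Montagna~\cite{Montagna05} extended the result on validity to all but finitely many continuous $t$-norms, leaving open $\Luk\oplus\Luk$, $\Luk\oplus\Goe$, $\Luk\oplus\Goe\oplus\Luk$ and $\Goe\oplus\Luk$ (see also~\cite{HMN11}). We show that the first three are $\Pi^1_1$-complete and that the fourth is $\Pi^0_2$-complete. Our $\Pi^1_1$ lower bound needs only unary predicates and two variables.

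Several ideas come from earlier work. As in~\cite{BP11,CS11}, we store data in truth degrees and pass them along a role with one universal and one existential restriction. That the Archimedean property of the reals can enforce finiteness is the idea behind~\cite{Hajek01,Montagna01}. Those proofs interpret arithmetic in a first-order structure, and the quantifiers of \alc\ are too weak for that. We simulate recurring computations of counter machines~\cite{AH94,HPS83} instead. The main obstacle is that a model which is not witnessed passes degrees on only approximately, while recurrence is not preserved under limits. The simulation must therefore tolerate an error at each of infinitely many steps.

Section~\ref{sec:fdl} defines the logic, Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} completes the classification, and Section~\ref{sec:fo} deals with first-order validity.

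\section{The FDL $\otimes$-\alc}\label{sec:fdl}

\paragraph{Syntax.} \emph{Concepts} are formed from concept names $A$ and role names $R$ by the rules
\[
C\quad ::=\quad \top\mid\bot\mid A\mid C_1\sqcap C_2\mid C_1\to C_2\mid\exists R.C\mid\forall R.C\ .
\]
An \emph{ABox} $\A$ is a finite set of assertions $o:C$ and $(o_1,o_2):R$, where $o,o_1,o_2$ are individual names. A \emph{TBox} $\T$ is a finite set of GCIs $C\sqsubseteq D$. A \emph{knowledge base} (KB) is a pair $\K=\tuple{\T,\A}$. We write
\begin{itemize}
\item $\neg C$ for $C\to\bot$;
\item $C^n$ for the $n$-fold conjunction $C\sqcap\ldots\sqcap C$;
\item $\min\{C,D\}$ for $C\sqcap(C\to D)$;
\item $\max\{C,D\}$ for $\min\{(C\to D)\to D,\ (D\to C)\to C\}$.
\end{itemize}
The last two are iterated for longer lists.

\paragraph{Semantics.} Let $\otimes$ be a continuous $t$-norm and let $r\Rightarrow s=\max\{q\mid r\otimes q\le s\}$ be its residuum. Thus $r\Rightarrow s=1$ iff $r\le s$, and $1\Rightarrow s=s$. Powers of truth degrees always refer to $\otimes$.

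An \emph{interpretation} $\I$ has a nonempty domain $\Delta$ and provides elements $o^\I\in\Delta$ and functions $A^\I\colon\Delta\to[0,1]$ and $R^\I\colon\Delta^2\to[0,1]$. The constructors $\top,\bot,\sqcap,\to$ are evaluated pointwise by $1,0,\otimes,\Rightarrow$, and
\[
(\exists R.C)^\I(d)=\sup_{d'\in\Delta}\{R^\I(d,d')\otimes C^\I(d')\},\qquad
(\forall R.C)^\I(d)=\inf_{d'\in\Delta}\{R^\I(d,d')\Rightarrow C^\I(d')\}.
\]
The shorthands $\min$ and $\max$ then denote the minimum and the maximum~\cite{Hajek98}. We call $\I$ \emph{witnessed} if all these suprema and infima are attained. We do not assume this.

An assertion is satisfied if it has degree $1$, and $C\sqsubseteq D$ is satisfied if $C^\I(d)\le D^\I(d)$ for all $d$. A \emph{model} of $\K$ satisfies all its axioms. \emph{Satisfiability} asks whether a given KB has a model. \emph{Entailment} asks whether all models of a given KB satisfy a given GCI or concept assertion.\footnote{The unique name assumption would make no difference, since elements can be duplicated without changing any degree.}

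For the \L ukasiewicz $t$-norm our concepts are equivalent to those of~\cite{CS11}. We use only axioms of degree $1$, so that both problems depend only on the isomorphism type of $\otimes$. The lower bounds hold a fortiori when graded axioms are allowed.

We also use first-order formulas with relation symbols and constants, without equality, with the same connectives, and with $\forall$ and $\exists$ read as infimum and supremum. A sentence is \emph{valid} if it has degree $1$ in all $[0,1]$-valued structures. The clauses above translate every KB and every axiom into a sentence that has degree $1$ exactly in its models. Every structure has a countable substructure in which all formulas keep their degrees: start from a nonempty countable set containing the constants, and close it under adding a sequence of elements that approaches each infimum and supremum.

\paragraph{Continuous $t$-norms.} We use the Mostert--Shields theorem in the following form~\cite{KMP00}. The degrees $r$ with $r\otimes r<r$ form a disjoint union of open intervals, the \emph{components} of $\otimes$. If $r$ and $s$ do not lie in a common component, then $r\otimes s=\min\{r,s\}$. For each component $(a,b)$ there are $L\in\{1,\infty\}$ and a decreasing homeomorphism $\ell\colon[a,b]\to[0,L]$ such that
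\begin{equation}\label{eq:ell}
\ell(r\otimes s)=\min\{L,\ \ell(r)+\ell(s)\}.
\end{equation}
We speak of a \emph{\L ukasiewicz component} if $L=1$ and of a \emph{product component} if $L=\infty$.

The G\"odel $t$-norm $\Goe$ has no component. The $t$-norms $\Luk$ and $\Goe\oplus\Luk$ each have a single component, of \L ukasiewicz type, namely $(0,1)$ and $(\frac12,1)$. Hence every continuous $t$-norm that is not isomorphic to one of these three has a product component or a component with $b<1$.

We say that $\otimes$ \emph{starts with $\Goe$} if no component meets some interval $[0,b]$ with $b>0$, and that it \emph{starts with $\Luk$} if it has a \L ukasiewicz component $(0,b)$. In all other cases it has a product component $(0,b)$, or it has components $(a,b)$ with arbitrarily small $b$.

Given a component $(a,b)$, we extend $\ell$ continuously to $[0,1]$ by $\ell(r)=L$ for $r<a$ and $\ell(r)=0$ for $r>b$. The restriction of $\ell$ to $(a,b)\cup\{1\}$ is a bijection onto $[0,L)$, and $\ell^*$ denotes its inverse.

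\begin{lemma}\label{lem:ell}
Let $(a,b)$ be a component, $r,s\in[0,1]$ and $y,y'\in[0,L)$.
\begin{enumerate}
\item Equation \eqref{eq:ell} holds for $r,s$, and $\ell(s)\le\ell(r)+\ell(r\Rightarrow s)$.
\item If $y+y'<L$, then $\ell^*(y)\otimes\ell^*(y')=\ell^*(y+y')$. In every case, $\ell^*(y)\Rightarrow\ell^*(y')=\ell^*(\max\{0,y'-y\})$. If $s\in(a,b)$, then $b\Rightarrow s=s$.
\item Suppose that $r\otimes s<r$. If $s\ge a$ then $r>a$, and if $r\le b$ then $s<b$.
\end{enumerate}
\end{lemma}

\begin{pf}
1. If $r$ or $s$ is outside $[a,b]$, then one of $\ell(r),\ell(s)$ is $0$ or $L$, and both sides of \eqref{eq:ell} equal $\max\{\ell(r),\ell(s)\}$. The inequality follows from $r\otimes(r\Rightarrow s)\le s$.

2. The first claim follows from \eqref{eq:ell}, and the second is trivial if $y\ge y'$. If $\ell(r)=y<y'$, then $r\otimes q\le\ell^*(y')$ iff $y+\ell(q)\ge y'$ iff $q\le\ell^*(y'-y)$. Apply this to $r=\ell^*(y)$ and to $r=b$.

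3. If $r\le a\le s$ or $r\le b\le s$, then $r$ and $s$ are not in a common component, so $r\otimes s=r$.
\end{pf}

\section{Undecidability of $\otimes$-\alc\ with GCIs}\label{sec:lower}

All lower bounds in this section are reductions from problems about counter machines.

\begin{definition}[Counter machine]
A \emph{counter machine} $M$ has states $1,\ldots,m$, a distinguished state $f$, counters $1,\ldots,k$, and a finite nonempty set of transitions $\theta=(p,J,\delta_1,\ldots,\delta_k,p')$. Here $p,p'$ are states, $J\subseteq\{1,\ldots,k\}$, $\delta_i\in\{-1,0,1\}$, and $\delta_i\ge0$ for $i\in J$. We put $\delta_0=p'-p$.

A \emph{configuration} is a tuple $(n_0,\ldots,n_k)$ of natural numbers in which $n_0$ is a state. The transition $\theta$ applies to it if $n_0=p$ and $J=\{i\ge1\mid n_i=0\}$, and it adds $\delta_i$ to each $n_i$. A \emph{computation} is an infinite sequence of such steps starting from $(1,0,\ldots,0)$. The machine is \emph{recurrent} if some computation visits $f$ infinitely often.
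\end{definition}

We rely on three facts.
\begin{itemize}
\item[(P1)] It is $\Sigma^1_1$-hard to decide whether $M$ is recurrent~\cite{AH94,HPS83}.
\item[(P2)] It is $\Sigma^0_2$-hard to decide whether some computation of $M$ visits $f$.
\item[(P3)] It is $\Pi^0_1$-hard to decide whether $M$ has a computation.
\end{itemize}
Fact (P3) follows from the halting problem for counter machines~\cite{Minsky67}. For (P2), let $M$ increment its first counter any number of times, move to $f$, and then run a given deterministic counter program on that input. Some computation visits $f$ iff the program is not total, and totality is $\Pi^0_2$-complete~\cite{Rogers67}.

\paragraph{The encoding.} We read a truth degree $r$ as the number $\ell(r)$, so that conjunction becomes addition. A counter value $n$ is stored as $n\cdot u$, where the \emph{unit} $u$ is multiplied by a factor $\rho$ at each step. A \emph{deadline} $z$ may be postponed only in state $f$, and the unit must never pass it.

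In a product component we take $\rho=2$. The unit then outgrows every finite deadline, and errors of bounded size become summable when measured in units. In a component with $b<1$ we take $\rho=\frac12$. The unit then falls below every positive deadline, and degrees above $b$ cause no error at all.

Formally, the \emph{registers} are $u,v,z,x_0,\ldots,x_k$. Each has a primed copy, which stands for its next value. To them correspond concept names $U,V,Z,X_0,\ldots,X_k$ and their primed copies. One more concept name, $W$, will hold a degree below $1$.

For a sum $\sigma$ of registers and primed registers with natural coefficients, let $C_\sigma$ be the conjunction of the corresponding names, with the same multiplicities. The empty sum gives $\top$. We define the \emph{weak} and the \emph{strict atoms}
\[
[\sigma\le\tau]\ :=\ C_\tau\to C_\sigma,\qquad\qquad
[\sigma<\tau]\ :=\ (C_\sigma\to C_\tau)\to W .
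\]
An equation in brackets stands for two weak atoms, after multiplying it by $2$ if it contains the factor $\frac12$ and moving negative terms to the other side. Since $1\Rightarrow s=s$, strict atoms have the following property at every element:
\begin{equation}\label{eq:strict}
\text{if the degree of }[\sigma<\tau]\text{ exceeds that of }W\text{, then the degree of }C_\tau\text{ is less than that of }C_\sigma .
\end{equation}

There are three \emph{variants} of the construction. In variant~1 we put $\rho=2$, and in variants~2 and~3 we put $\rho=\frac12$. For a transition $\theta=(p,J,\delta_1,\ldots,\delta_k,p')$, let $\Step_\theta$ be the minimum of the following atoms:
\begin{itemize}
\item the \emph{tests} $[(2p-1)u\le2x_0]$ and $[2x_0\le(2p+1)u]$, together with $[2x_i\le u]$ for $i\in J$ and $[u\le2x_i]$ for $i\in\{1,\ldots,k\}\setminus J$;
\item the \emph{updates} $[u'=\rho u]$ and $[x_i'=\rho(x_i+\delta_iu)]$ for $0\le i\le k$;
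\item in variant 1, $[u\le z]$ and, if $p\ne f$, also $[z'\le z]$;
\item in variants 2 and 3, $[z\le u]$ and, if $p\ne f$, also $[z\le z']$.
\end{itemize}
Let $\Omega$ be $2m+1$ times the sum of all registers and primed registers. We put
\begin{eqnarray*}
\Init&:=&\min\{\,[v<2v],\ [u=v],\ [x_0=v],\ [x_1=0],\ldots,[x_k=0]\,\},\\
\Next&:=&\min\{\,\textstyle\max_\theta\Step_\theta,\ [\Omega<\Omega+v]\,\},
\end{eqnarray*}
with these additional members in the minima:
\begin{itemize}
\item in variant 2, $(W\to V)\to V$ in $\Init$, and $[u<u+z]$ in $\Next$;
\item in variant 3, $[v<v+z]$ in $\Init$.
\end{itemize}
No coefficient in a weak atom exceeds $2m+1$. Finally, we fix
\[
\kappa:=6m+14,\qquad \eps:=1/(\kappa-1),
\]
and define, for each variant, the TBox
\begin{eqnarray*}
\T_M&:=&\{\ \top\sqsubseteq\Next,\quad\top\sqsubseteq\exists R.\top,\quad\exists R.W\sqsubseteq W\ \}\\
&&\cup\ \{\ Y'\sqsubseteq\forall R.Y,\quad\exists R.Y\sqsubseteq Y'\ \mid\ Y\in\{U,V,Z,X_0,\ldots,X_k\}\ \}.
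\end{eqnarray*}

\begin{definition}[Run]
A \emph{run} is a sequence of tuples of degrees $(U_t,V_t,Z_t,X_{0,t},\ldots,X_{k,t},W_t)$, $t\ge0$. We write $\Init_0$ for the degree of $\Init$ on tuple $0$. We write $\Next_t$ for the degree of $\Next$ when unprimed names are read from tuple $t$ and primed names from tuple $t+1$. The run is
\begin{itemize}
\item \emph{exact} if $\Init_0=1$ and, for all $t$, $\Next_t=1$ and $W_t=W_0<1$;
\item \emph{admissible} if there is a degree $\gamma$ such that $\Init_0\ge\gamma$, $\gamma^\kappa>W_0$ and, for all $t$, $\Next_t\ge\gamma$ and $\Next_t>W_t$.
\end{itemize}
\end{definition}

An exact run defines an interpretation with domain $\mathbb N$. At $t$ the unprimed names are read from tuple $t$ and the primed names from tuple $t+1$, and $R$ is $1$ on the pairs $(t,t+1)$ and $0$ elsewhere. This is a witnessed model of $\T_M$, which we call the \emph{chain} of the run. At its element $0$, the concept $\Init^\kappa\to W$ has degree $W_0<1$.

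\begin{lemma}\label{lem:exact}
Let $(a,b)$ be a component of $\otimes$.
\begin{enumerate}
\item If it is a product component and $M$ is recurrent, then for every $w\in(a,b)$ variant~1 has an exact run with $W_0=w$.
\item If $b<1$ and $M$ is recurrent, then variant~2 has an exact run with $W_0=b$.
\item If some computation of $M$ visits $f$, then variant~3 has an exact run. If moreover $f=1$, we can take $W_0=\ell^*(1/j)$ for an integer $j$ computable from $M$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $(n_{0,t},\ldots,n_{k,t})_{t\ge0}$ be a computation as in the hypothesis, and let $t^*$ be the first time $\ge t$ at which it is in state $f$. For a number $v>0$ to be chosen, put
\[
v_t=v,\qquad u_t=\rho^tv,\qquad x_{i,t}=n_{i,t}u_t,\qquad z_t=u_{t^*}.
\]
If $t^*$ does not exist, which can happen only in case~3 and for $t>0$, put $z_t=0$. If the state at time $t$ is not $f$, then $z_{t+1}=z_t$. So these numbers satisfy the inequalities written in the atoms of $\Init$, in the strict atoms of $\Next$, and in the atoms of $\Step_\theta$ for the transition $\theta$ taken at time $t$.

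In case~1 let $v=\ell(w)$. All sums are below $L=\infty$. In cases~2 and~3 every register is at most $mv$, because $n_{0,t}\le m$ and $n_{i,t}\le t$ for $i\ge1$. We let $v=1/j$, where $j$ exceeds $m$ times the total of the coefficients of any sum in the construction. Then all sums are below $1\le L$.

Apply $\ell^*$ to the registers to obtain degrees. By Lemma~\ref{lem:ell}(2), the weak atoms just listed have degree $1$, and a strict atom $[\sigma<\tau]$ has degree $\ell^*(\tau-\sigma)\Rightarrow W_t$. It remains to choose a constant $W_t<1$ that makes these degrees equal to $1$.

In case~1 every gap $\tau-\sigma$ equals $v$, so $W_t=\ell^*(v)=w$ works. In case~2 every gap is positive, so $W_t=b$ works. Here the additional member of $\Init$ has degree $(b\Rightarrow V_0)\Rightarrow V_0=1$. In case~3 the gaps are $v$ and $z_0$, where $0<z_0\le v$, so $W_t=\ell^*(z_0)$ works. If $f=1$, then $z_0=v=1/j$.
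\end{pf}

We now go in the opposite direction. The next three lemmas hold for every continuous $t$-norm.

\begin{lemma}\label{lem:decode}
Consider an admissible run of any variant. Then $V_0$ lies in a component $(a,b)$. Let $u_t,v_t,z_t,x_{i,t}$ be the images of $U_t,V_t,Z_t,X_{i,t}$ under its function $\ell$, and let $e_t=\ell(\Next_t)$. Choose transitions $\theta_t$ such that $\Step_{\theta_t}$ has degree at least $\Next_t$ at time $t$.
\begin{enumerate}
\item We have $V_0<\gamma$ and $e_t\le\ell(\gamma)\le\eps v_0$.
\item All registers are less than $L$. For each weak atom $[\sigma\le\tau]$ of $\Init$ we have $\sigma\le\tau+\eps v_0$ at time $0$. For each weak atom $[\sigma\le\tau]$ of $\Step_{\theta_t}$ we have $\sigma\le\tau+e_t$ at time $t$.
\item Suppose that
\begin{equation}\label{eq:err}
e_t\le\eps v_0(\rho/2)^{t+1}\quad\text{for all }t .
\end{equation}
Then $\theta_0,\theta_1,\ldots$ are the transitions of a computation of $M$, and $\frac12\rho^tv_0\le u_t\le2\rho^tv_0$ for all $t$.
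\end{enumerate}
\end{lemma}

\begin{pf}
We have $\Init_0\ge\gamma>W_0$ and $\Next_t>W_t$, so \eqref{eq:strict} applies to all strict atoms. For $[v<2v]$ it gives $V_0^2<V_0$. Hence $V_0$ lies in a component, and $0<v_0<L$.

1. The same atom has degree at least $\gamma$, and $V_0\le(V_0\Rightarrow V_0^2)$. Therefore
\[
\gamma\otimes V_0\ \le\ \gamma\otimes(V_0\Rightarrow V_0^2)\ \le\ W_0\ <\ \gamma^\kappa .
\]
By monotonicity, $V_0<\gamma^{\kappa-1}\le\gamma$. It follows that $\min\{L,(\kappa-1)\ell(\gamma)\}\le v_0<L$, so $\ell(\gamma)\le\eps v_0$. Also $e_t\le\ell(\gamma)$, because $\Next_t\ge\gamma$.

2. Let $O_t$ be the degree of $C_\Omega$ at time $t$. By \eqref{eq:strict}, $O_t\otimes V_t<O_t$. If $V_t>a$, then Lemma~\ref{lem:ell}(3) gives $O_t>a$, and so $V_{t+1}\ge O_t>a$. By induction, $O_t>a$ for all $t$.

Now let $\sigma$ be a sum with coefficients at most $2m+1$. The degree of $C_\sigma$ at time $t$ is at least $O_t$, so its image under $\ell$ is less than $L$. By \eqref{eq:ell}, this image is the numerical value of $\sigma$. In particular all registers are less than $L$, and the inequalities follow from Lemma~\ref{lem:ell}(1).

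3. Let $\delta_{i,t}$ be the increments of $\theta_t$, so that $|\delta_{i,t}|\le m$. Define integers $n_{i,t}$ by starting from $(1,0,\ldots,0)$ and putting $n_{i,t+1}=n_{i,t}+\delta_{i,t}$. We have to show that $\theta_t$ applies to $(n_{0,t},\ldots,n_{k,t})$.

Let $\bar u_t=u_t/(\rho^tv_0)$ and $\bar x_{i,t}=x_{i,t}/(\rho^tv_0)$. By part~2 and \eqref{eq:err},
\[
\begin{array}{ll}
|\bar u_0-1|\le\eps,\qquad&|\bar u_{t+1}-\bar u_t|\le\eps2^{-(t+1)},\\[3pt]
|\bar x_{i,0}-n_{i,0}|\le\eps,\qquad&|\bar x_{i,t+1}-\bar x_{i,t}-\delta_{i,t}\bar u_t|\le\eps2^{-(t+1)}.
\end{array}
\]
Hence $|\bar u_t-1|\le2\eps$, which gives the bounds on $u_t$. Moreover, $\bar u_t$ converges to a limit $\lambda$ with $|\lambda-1|\le2\eps$ and $|\bar u_t-\lambda|\le\eps2^{-t}$. Measuring the counters against this limit, we obtain a bound that does not depend on $t$:
\[
|\bar x_{i,t}-\lambda n_{i,t}|\ \le\ 3\eps+\sum_{s<t}\bigl(\eps2^{-(s+1)}+m\eps2^{-s}\bigr)\ \le\ (2m+4)\eps .
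\]
Consider a test $[2x_i\le hu]$ of $\theta_t$, where $h\le2m+1$. By part~2 and \eqref{eq:err}, $2\bar x_{i,t}\le h\bar u_t+\eps$. Therefore
\[
\lambda(2n_{i,t}-h)\ \le\ 2(2m+4)\eps+h\eps+\eps\ \le\ (6m+10)\eps\ <\ 1-2\eps\ \le\ \lambda .
\]
As $2n_{i,t}-h$ is an integer, $2n_{i,t}\le h$. The same estimate shows that a test $[hu\le2x_i]$ implies $h\le2n_{i,t}$.

Thus $n_{0,t}$ is the source state of $\theta_t$, and for $i\ge1$ we have $n_{i,t}\le0$ if $i\in J$ and $n_{i,t}\ge1$ otherwise. Counters in $J$ are not decremented, so by induction no $n_{i,t}$ is negative. Hence $\theta_t$ applies at every time $t$.
\end{pf}

\begin{lemma}\label{lem:recur}
If variant 1 or variant 2 has an admissible run, then $M$ is recurrent.
\end{lemma}

\begin{pf}
We use the notation of Lemma~\ref{lem:decode}.

In variant 1 we have $\rho=2$, so \eqref{eq:err} follows from part~1 of that lemma, and we obtain a computation. Suppose that it avoids $f$ from time $s$ on. Then, for all $t\ge s$,
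\[
2^{t-1}v_0\ \le\ u_t\ \le\ z_t+\eps v_0\ \le\ z_s+(t-s+1)\eps v_0 .
\]
This is impossible, since $z_s$ is finite and $v_0>0$.

In variant 2 we have $(W_0\Rightarrow V_0)\Rightarrow V_0\ge\gamma$. The left-hand side equals $V_0$ if $W_0\le V_0$. By Lemma~\ref{lem:ell}(2), it equals $W_0$ if $V_0<W_0<b$. Both $V_0$ and $W_0$ are less than $\gamma$, so we must have $b\le W_0<\gamma$. Hence $e_t=0$ for all $t$, and again we obtain a computation.

Suppose that it avoids $f$ from time $s$ on. Then $z_s\le z_t\le u_t$ for all $t\ge s$. As $u_t$ tends to $0$, we get $z_s=0$. On the other hand, \eqref{eq:strict} for $[u<u+z]$ gives $U_s\otimes Z_s<U_s$, and $U_s<b$ because $u_s>0$. By Lemma~\ref{lem:ell}(3), $Z_s<b$. So $z_s>0$, a contradiction.
\end{pf}

\begin{lemma}\label{lem:model}
Suppose that some model of $\T_M$ does not satisfy $\Init^\kappa\sqsubseteq W$. In variants 1 and 2, $M$ is then recurrent. In variant 3, some computation of $M$ visits $f$.
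\end{lemma}

\begin{pf}
We begin with an observation. Let $F$ be a role-free concept with $j$ occurrences of concept names, once the shorthands are expanded. Let $\mu,\nu$ be assignments of degrees to names such that $r\otimes\mu(A)\le\nu(A)$ and $r\otimes\nu(A)\le\mu(A)$ for all $A$. Then
\begin{equation}\label{eq:cong}
r^j\otimes\mu(F)\le\nu(F)\qquad\text{and}\qquad r^j\otimes\nu(F)\le\mu(F).
\end{equation}
This follows by induction on $F$. The only case that is not immediate is $F=F_1\to F_2$, with $j=j_1+j_2$. There we have
\[
r^{j}\otimes\mu(F)\otimes\nu(F_1)\ \le\ r^{j_2}\otimes\mu(F)\otimes\mu(F_1)\ \le\ r^{j_2}\otimes\mu(F_2)\ \le\ \nu(F_2),
\]
and the claim follows by residuation and symmetry.

Let $\I$ be the model, and let $d_0$ be an element with $\Init^\I(d_0)^\kappa>W^\I(d_0)$. By continuity there is $\gamma<1$ with $\gamma\le\Init^\I(d_0)$ and $\gamma^\kappa>W^\I(d_0)$. We claim that, for every sequence of degrees $\gamma_t\in[\gamma,1)$, there is an admissible run that starts with the degrees at $d_0$ and has $\Next_t\ge\gamma_t$ for all $t$.

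Let $j$ be the number of occurrences of names in $\Next$, and suppose that $d_t$ has been chosen with $W^\I(d_t)<1$. By $\top\sqsubseteq\exists R.\top$ and continuity, there is $d_{t+1}$ such that $r=R^\I(d_t,d_{t+1})$ satisfies
\[
r^j>\max\{\gamma_t,\ W^\I(d_t)\}.
\]
The axiom $\exists R.W\sqsubseteq W$ gives $r\otimes W^\I(d_{t+1})\le W^\I(d_t)<r$. So $W^\I(d_{t+1})<1$, and the construction can continue. The degrees at $d_0,d_1,\ldots$ form a run. The axioms for $Y$ and $Y'$ give
\[
r\otimes (Y')^\I(d_t)\le Y^\I(d_{t+1})\qquad\text{and}\qquad r\otimes Y^\I(d_{t+1})\le (Y')^\I(d_t).
\]
Since $\Next^\I(d_t)=1$, \eqref{eq:cong} yields $\Next_t\ge r^j$. This proves the claim.

For variants 1 and 2, take $\gamma_t=\gamma$ and apply Lemma~\ref{lem:recur}.

In variant 3, the component $(a,b)$ and the numbers $v_0,z_0<L$ of Lemma~\ref{lem:decode} depend only on $d_0$. By \eqref{eq:strict} for $[v<v+z]$ and Lemma~\ref{lem:ell}(3), we have $z_0>0$. As $\ell$ is continuous and $\ell(1)=0$, we may choose the $\gamma_t$ so that
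\[
\ell(\gamma_t)\le\min\{\eps v_0,z_0\}\cdot4^{-(t+1)}.
\]
Then \eqref{eq:err} holds and we obtain a computation. If it never visited $f$, we would have $z_0\le u_t+e_0+\ldots+e_t\le u_t+z_0/3$ for all $t$. This is impossible, because $u_t$ tends to $0$.
\end{pf}

For entailment this is all we need. For satisfiability we must also force an element at which $\Init^\kappa$ exceeds $W$, although an axiom cannot simply assert that a degree is less than $1$. We assert instead that an infimum is $0$. In the intended model this infimum is not attained, as in H\'ajek's examples of concepts without witnessed models~\cite{Hajek05}.

\begin{theorem}\label{thm:lower}
Let $\otimes$ be a continuous $t$-norm.
\begin{enumerate}
\item If $\otimes$ has a product component or a component $(a,b)$ with $b<1$, then entailment is $\Pi^1_1$-hard.
\item If $\otimes$ has a component, then entailment is $\Pi^0_2$-hard.
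\item If $\otimes$ starts neither with $\Goe$ nor with $\Luk$, then satisfiability is $\Sigma^1_1$-hard.
\item If $\otimes$ starts with $\Luk$, then satisfiability is $\Pi^0_1$-hard.
\end{enumerate}
Parts 1 and 2 hold with one role and an empty ABox. They remain true if only witnessed models, or only models with $\{0,1\}$-valued roles, are admitted.
\end{theorem}

\begin{pf}
1. Use variant 1 if there is a product component, and variant 2 otherwise. If $M$ is recurrent, then Lemma~\ref{lem:exact} gives an exact run, and its chain shows that $\T_M$ does not entail $\Init^\kappa\sqsubseteq W$. The converse is Lemma~\ref{lem:model}. Now apply (P1).

2. Argue in the same way with variant 3 and (P2). In both parts the countermodel is a chain, which proves the final claims of the theorem.

3. Use variant 1 if there is a product component $(0,b)$. Otherwise there are components $(a,b)$ with arbitrarily small $b$, and we use variant 2. With a new role $S$, let
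\[
\K_M:=\tuple{\ \T_M,\ \{\,o:\neg\forall S.(\Init^\kappa\to W)\,\}\ }.
\]
In a model of $\K_M$, the concept $\forall S.(\Init^\kappa\to W)$ has degree $0$ at $o$. So $\Init^\kappa\to W$ has degree less than $1$ somewhere, and $M$ is recurrent by Lemma~\ref{lem:model}.

Conversely, let $M$ be recurrent. By Lemma~\ref{lem:exact}, there is a sequence of exact runs whose degrees $W_0$ tend to $0$. The disjoint union of their chains is a model of $\T_M$. Interpret $o$ by any element, and let $S$ be $1$ from that element to the element $0$ of each chain, and $0$ elsewhere. The degree of $\forall S.(\Init^\kappa\to W)$ at $o$ is the infimum of the degrees $W_0$, which is $0$. So $\K_M$ is satisfiable, and (P1) applies.

4. Use variant 3 with $f=1$, take $j$ from Lemma~\ref{lem:exact}(3), and consider the KB $\tuple{\T_M,\{o:\Init,\ o:\neg(W^j)\}}$. In any model, $\Init$ has degree $1$ at $o$ and $W$ has degree less than $1$ there. So $M$ has a computation by Lemma~\ref{lem:model}. Conversely, a computation gives an exact run in the \L ukasiewicz component $(0,b)$ with $W_0=\ell^*(1/j)$. Then $W_0^j=0$, so the chain is a model, with $o$ interpreted by $0$. Now apply (P3).
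\end{pf}

\section{The Complexity of $\otimes$-\alc\ with GCIs}\label{sec:upper}

We need three upper bounds. The first uses the order-type method of Borgwardt, Distel and Pe\~naloza~\cite{BDP14}. We include a proof in order to cover exactly our two problems.

\begin{lemma}\label{lem:goedel}
For $\Goe$, satisfiability and entailment are in \ExpTime.
\end{lemma}

\begin{pf}
Let $\mathcal S$ be the set of subconcepts of an input of size $n$. A \emph{valuation} is a map $\mu\colon\mathcal S\to[0,1]$ that respects $\top,\bot,\sqcap,\to$ and has $\mu(C)\le\mu(D)$ for every GCI $C\sqsubseteq D$ of $\T$. For valuations $\mu,\nu$, let $R(\mu,\nu)$ be the minimum of $1$ and of all degrees
\[
\nu(C)\Rightarrow\mu(\exists R.C)\quad(\exists R.C\in\mathcal S),\qquad
\mu(\forall R.C)\Rightarrow\nu(C)\quad(\forall R.C\in\mathcal S).
\]
A set $H$ of valuations \emph{supports} $\mu$ if, for all restrictions in $\mathcal S$,
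\[
\mu(\exists R.C)=\sup_{\nu\in H}\{R(\mu,\nu)\otimes\nu(C)\},\qquad
\mu(\forall R.C)=\inf_{\nu\in H}\{R(\mu,\nu)\Rightarrow\nu(C)\}.
\]
By the definition of $R(\mu,\nu)$, no term of the supremum is above $\mu(\exists R.C)$ and no term of the infimum is below $\mu(\forall R.C)$. So support is monotone in $H$, and there is a largest set $H^*$ that supports all its members.

The valuations realized in a model of $\T$ belong to $H^*$, because the degree of $R$ between two elements is at most $R(\mu,\nu)$ for their valuations. Conversely, a nonempty $H^*$, with the roles $R(\mu,\nu)$, is a model of $\T$ in which every $\mu$ realizes itself. Hence $\K$ is satisfiable iff $H^*\ne\emptyset$ and there are $\mu_o\in H^*$ with $\mu_o(C)=1$ and $R(\mu_{o_1},\mu_{o_2})=1$ for the assertions $o:C$ and $(o_1,o_2):R$ of $\A$. To refute $o:C$ we require in addition that $\mu_o(C)<1$. To refute $C\sqsubseteq D$ we require some $\mu\in H^*$ with $\mu(C)>\mu(D)$.

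To compute $H^*$, start with all valuations and repeatedly delete those that are not supported. Each set $H$ obtained is invariant under increasing bijections of $[0,1]$. It is therefore a union of \emph{order types}, where the order type of $\mu$ records how its values compare with each other and with $0$ and $1$. There are $2^{O(n\log n)}$ order types, so $H^*$ is reached after exponentially many rounds.

For $\mu\in H$, the equation for $\exists R.C$ holds iff there is $\nu\in H$ such that the interval
\[
[\,R(\mu,\nu)\otimes\nu(C),\ \mu(\exists R.C)\,)
\]
contains no point of the finite set $\mu(\mathcal S)\cup\{0,1\}$. Indeed, if this interval is nonempty and contains no such point, then the increasing bijections fixing that set move its left end arbitrarily close to its right end. If it contains such a point for every $\nu$, the supremum is too small. The test for $\forall R.C$ is symmetric. These tests depend only on the joint order type of $(\mu,\nu)$, and the ABox conditions depend only on the joint order type of all $\mu_o$. All these types can be enumerated in exponential time.
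\end{pf}

The second bound explains why $\Goe\oplus\Luk$ is exceptional. For $\alpha\in\{0,\frac12\}$, let $r\otimes_\alpha s=\max\{\alpha,r+s-1\}$ if $r,s\ge\alpha$, and $r\otimes_\alpha s=\min\{r,s\}$ otherwise. Thus $\otimes_0$ is $\Luk$ and $\otimes_{1/2}$ is $\Goe\oplus\Luk$. The residuum is
\[
r\Rightarrow s=\begin{cases}1&\text{if }r\le s,\\ 1-r+s&\text{if }\alpha\le s<r,\\ s&\text{if }s<r\text{ and }s<\alpha.\end{cases}
\]
For $\alpha=0$ the next lemma is known~\cite{Hajek98,Hajek05}.

\begin{lemma}\label{lem:gl}
Fix $\otimes_\alpha$ with $\alpha\in\{0,\frac12\}$. The following problem is in $\Pi^0_1$: given sentences $\varphi,\psi$ and a rational $q\in[\alpha,1]$, is there a structure in which $\varphi$ has degree $1$ and $\psi$ has degree at most $q$? If $\alpha=0$ and there is such a structure, then there is one that attains all infima and suprema in the evaluation of $\varphi$.
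\end{lemma}

\begin{pf}
We write down a finite classical theory $\Gamma$ with two sorts, a domain and an ordered field $F$. It has the constants of $\varphi$ and $\psi$. For each relation symbol and each subformula, it has a function symbol from tuples of the domain to the unit interval $[0,1]_F$. Its axioms say that:
\begin{itemize}
\item the functions of atomic formulas agree with those of their relation symbols;
\item connectives are computed by the expressions above;
\item the function of $\forall y\,\chi$, or $\exists y\,\chi$, is the infimum, or supremum, in $F$ of the function of $\chi$ as $y$ varies;
\item $\varphi$ has value $1$ and $\psi$ has value at most $q$.
\end{itemize}
Consistency of $\Gamma$ is a $\Pi^0_1$ condition, and a structure as in the lemma gives a model of $\Gamma$ with $F=\mathbb R$.

Conversely, let $\Gamma$ be consistent. By compactness and the L\"owenheim--Skolem theorem, it has a countable model in which $F$ contains a positive infinitesimal $\iota$. We define $h\colon[0,1]_F\to[0,1]$. On $[\alpha,1]_F$, let $h$ be the standard part. On $[0,\alpha]_F$, let $h$ be an order isomorphism onto $\mathbb Q\cap[0,\alpha]$. For $\alpha=\frac12$ this exists by Cantor's theorem, since both are countable dense orders with endpoints. The two definitions agree at $\alpha$.

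The map $h$ is monotone and fixes $0$ and $1$. It preserves $\otimes_\alpha$ and $\Rightarrow$ on arguments in $[\alpha,1]_F$, where these operations are $\max\{\alpha,r+s-1\}$ and $\min\{1,1-r+s\}$. It preserves them in the other cases as well, because $s<\alpha$ and $s<r$ imply $h(s)<\alpha$ and $h(s)<h(r)$.

It also preserves every infimum that exists in $[0,1]_F$. Suppose that $r=\inf B$ and $h(r)<\inf h(B)$. The range of $h$ is dense, so there is $s$ with $h(r)<h(s)<\inf h(B)$. Then $s$ is a lower bound of $B$ greater than $r$, a contradiction. Suprema are treated dually.

Compose the functions of the relation symbols with $h$. By induction, in the resulting structure the degree of every subformula is the image under $h$ of its value in $F$. So $\varphi$ has degree $1$ and $\psi$ has degree at most $h(q)=q$. Finally, each infimum or supremum in $F$ is within $\iota$ of one of its terms. If $\alpha=0$, the two have the same image under $h$.
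\end{pf}

Call $\otimes$ \emph{computable} if $r\otimes s$ can be computed to any given precision from rationals $r$ and $s$. Every continuous $t$-norm with finitely many components is isomorphic to a computable one.

\begin{lemma}\label{lem:analytic}
Let $\otimes$ be a computable continuous $t$-norm. The set of pairs of sentences $(\varphi,\psi)$ such that some structure gives $\varphi$ degree $1$ and $\psi$ degree less than $1$ is in $\Sigma^1_1$. The same holds if we ask for such a structure over some continuous $t$-norm.
\end{lemma}

\begin{pf}
It suffices to consider countable structures. Such a structure, together with the degrees of all subformulas at all tuples, is a countable family of reals and can be coded by one function on $\mathbb N$. By continuity, $r\otimes s$ is a limit of values at rational points, and $r\Rightarrow s$ is the supremum of the rationals $q\in[0,1]$ with $r\otimes q\le s$. So the correctness of the coded degrees is an arithmetical property of the code. For the last claim, let the code also contain the values of the $t$-norm at rational points. It is an arithmetical condition that these values define a uniformly continuous function whose extension is a $t$-norm.
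\end{pf}

We can now state the classification. The passage to an initial segment of $[0,1]$ in the next proof is familiar from first-order fuzzy logic~\cite{HMN11}.

\begin{theorem}\label{thm:sat}
Let $\otimes$ be a continuous $t$-norm. KB satisfiability in $\otimes$-\alc\ is
\begin{enumerate}
\item \ExpTime-complete if $\otimes$ starts with $\Goe$;
\item $\Pi^0_1$-complete if $\otimes$ starts with $\Luk$;
\item $\Sigma^1_1$-hard otherwise, and $\Sigma^1_1$-complete if in addition $\otimes$ is isomorphic to a computable $t$-norm.
\end{enumerate}
\end{theorem}

\begin{pf}
By a \emph{homomorphism} we mean a monotone map of $[0,1]$ that fixes $0$ and $1$ and carries one $t$-norm and its residuum to another. Applied to the degrees of names in a model of $\K$, it gives a model of $\K$, provided that it preserves the infima and suprema used in evaluating $\K$. This is automatic if it is continuous.

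1. Suppose that no component meets $[0,b]$, where $b>0$. Then $r\mapsto\min\{1,r/b\}$ is a continuous homomorphism from $\otimes$ to $\Goe$. Conversely, take a countable $\Goe$-model of $\K$ and a number $w\in(0,1)$ that is not the degree of any concept at any element. Put $g(r)=br$ for $r\le w$ and $g(r)=1$ for $r>w$. On $[0,b)\cup\{1\}$ the operations of $\otimes$ are those of $\Goe$, so $g$ is a homomorphism from $\Goe$ to $\otimes$. It is continuous except at $w$, and hence preserves all the infima and suprema concerned. Thus $\otimes$ and $\Goe$ have the same satisfiable KBs, and Lemma~\ref{lem:goedel} applies.

For hardness, take a classical \alc\ KB and add $\top\sqsubseteq\max\{C,\neg C\}$ for each subconcept $C$. A classical model satisfies the new axioms. In a fuzzy model they make all subconcepts two-valued, and replacing positive role degrees by $1$ gives a classical model. Classical KB satisfiability is \ExpTime-hard~\cite{Handbook}.

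2. Let $(0,b)$ be a \L ukasiewicz component. For $s<b$ we have $r\otimes q\le s$ iff $\ell(r)+\ell(q)\ge\ell(s)$. So $\ell(r\Rightarrow s)=\max\{0,\ell(s)-\ell(r)\}$, and for $s\ge b$ both sides of this equation are $0$. Hence $1-\ell$ is a continuous homomorphism from $\otimes$ to $\Luk$. It is bijective on the subalgebra $[0,b)\cup\{1\}$, so its inverse there is a homomorphism from $\Luk$ to $\otimes$. By Lemma~\ref{lem:gl}, an $\Luk$-satisfiable KB has a model that attains the infima and suprema concerned, and these are preserved by every monotone map. Thus $\otimes$ and $\Luk$ have the same satisfiable KBs. Lemma~\ref{lem:gl} with $q=1$ gives membership in $\Pi^0_1$, and Theorem~\ref{thm:lower}(4) gives hardness.

3. Combine Theorem~\ref{thm:lower}(3) with Lemma~\ref{lem:analytic} for $\psi=\bot$.
\end{pf}

\begin{theorem}\label{thm:ent}
Let $\otimes$ be a continuous $t$-norm. Entailment in $\otimes$-\alc\ is
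\begin{enumerate}
\item \ExpTime-complete if $\otimes$ is $\Goe$;
\item $\Pi^0_2$-complete if $\otimes$ is isomorphic to $\Luk$ or $\Goe\oplus\Luk$;
\item $\Pi^1_1$-hard otherwise, and $\Pi^1_1$-complete if in addition $\otimes$ is isomorphic to a computable $t$-norm.
\end{enumerate}
\end{theorem}

\begin{pf}
A KB is unsatisfiable iff it entails $\top\sqsubseteq\bot$. So part~1 follows from Lemma~\ref{lem:goedel} and Theorem~\ref{thm:sat}(1). In part~2, an entailment fails iff there is a rational $q\in[\frac12,1)$ such that some model gives the translation of the conclusion degree at most $q$. This is a $\Sigma^0_2$ condition by Lemma~\ref{lem:gl}, and hardness is Theorem~\ref{thm:lower}(2). In part~3 there is a product component or a component with $b<1$, so Theorem~\ref{thm:lower}(1) and Lemma~\ref{lem:analytic} apply.
\end{pf}

With one role and no ABox, entailment is the global consequence relation of a many-valued modal logic. So this relation is $\Pi^0_2$-complete for \L ukasiewicz Logic and $\Pi^1_1$-complete for Product Logic. This holds also over crisp frames, as studied in~\cite{Vidal22}: the lower bounds are in Theorem~\ref{thm:lower}, and for the upper bounds we add the premise $\forall x\forall y\max\{R(x,y),\neg R(x,y)\}$.

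Under Product Logic, implication can be dispensed with.

\begin{corollary}
For the product $t$-norm, satisfiability is $\Sigma^1_1$-complete and entailment is $\Pi^1_1$-complete already for concepts built with $\top$, $\bot$, $\sqcap$, $\exists$, $\forall$ and the residual negation $\neg$.
\end{corollary}

\begin{pf}
Working from the inside out, replace each subconcept $C\to D$ by a new name $A$. With another new name $B$, add
\[
C\sqcap A\sqsubseteq D,\qquad\neg B\sqsubseteq A,\qquad\neg\neg B\sqcap D\sqsubseteq C\sqcap A,\qquad\neg\neg B\sqsubseteq\neg\neg C .
\]
Where $B$ is $0$, these axioms say that $A=1$ and $C\le D$. Where $B$ is positive, they say that $C>0$ and $C\cdot A=D$. In both cases $A$ has the degree of $C\to D$. Conversely, they hold if $A$ has that degree and $B$ is $1$ where $C>D$ and $0$ elsewhere.
\end{pf}

\section{The Complexity of First-Order Validity}\label{sec:fo}

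To refute an implication it is enough to make its antecedent truer than its consequent, so the antecedent may hold only approximately. Admissible runs allow exactly this kind of error, and the construction of Section~\ref{sec:lower} applies unchanged.

\begin{theorem}\label{thm:fo}
Let $\otimes$ be a continuous $t$-norm. The set of first-order sentences valid over $\otimes$ is
\begin{enumerate}
\item $\Sigma^0_1$-complete if $\otimes$ is $\Goe$;
\item $\Pi^0_2$-complete if $\otimes$ is isomorphic to $\Luk$ or $\Goe\oplus\Luk$;
\item $\Pi^1_1$-hard otherwise, already for sentences with unary predicates and two variables, and $\Pi^1_1$-complete if in addition $\otimes$ is isomorphic to a computable $t$-norm.
\end{enumerate}
The set of sentences valid over all continuous $t$-norms is $\Pi^1_1$-complete, again already for unary predicates and two variables.
\end{theorem}

\begin{pf}
Part 1 is known~\cite{Hajek98}.

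2. Membership follows from Lemma~\ref{lem:gl} with $\varphi=\top$, as in Theorem~\ref{thm:ent}. Ragaz~\cite{Ragaz81} proved that validity over $\Luk$ is $\Pi^0_2$-hard (see also~\cite{Hajek98}). We reduce it to validity over $\otimes_{1/2}$.

Over $\Luk$ every sentence $\chi$ can be written with $\to$, $\bot$ and $\forall$ only. Let $Q$ be a new nullary predicate. Obtain $\chi^Q$ by replacing $\bot$ with $Q$ and each atomic formula $P$ with $\max\{P,Q\}$. Consider
\[
\max\{Q\to Q^2,\ \chi^Q\}.
\]
The first member has degree $1$ exactly when the degree $q$ of $Q$ is outside $(\frac12,1)$. For $q\in(\frac12,1)$, the map $r\mapsto(r-q)/(1-q)$ is an order isomorphism from $[q,1]$ onto $[0,1]$ that carries the residuum of $\otimes_{1/2}$ to that of $\Luk$. So the displayed sentence is valid over $\otimes_{1/2}$ iff $\chi$ is valid over $\Luk$.

3. Use variant 1 if there is a product component, and variant 2 otherwise. Regard the unprimed concept names as unary predicates. Obtain $\Init(x)$ and $\Next(x,y)$ by replacing every unprimed name $Y$ with $Y(x)$ and every primed name $Y'$ with $Y(y)$. Let
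\[
\chi_M\ :=\ \bigl(\min\{\exists x\,\Init(x),\ \forall x\exists y\,\Next(x,y)\}\bigr)^\kappa\ \to\ \exists x\,W(x).
\]
If $M$ is recurrent, an exact run from Lemma~\ref{lem:exact} is a structure with domain $\mathbb N$ in which $\chi_M$ has degree $W_0<1$.

Conversely, suppose that $\chi_M$ has degree less than $1$ in some structure. Let $g$ be the degree of the minimum and $w$ that of $\exists x\,W(x)$. Then $g^\kappa>w$, and by continuity $\gamma^\kappa>w$ for some $\gamma<g$. Choose $d_0$ with $\Init(d_0)>\gamma$, and then successively $d_{t+1}$ with $\Next(d_t,d_{t+1})>\gamma$. Since $W(d_t)\le w<\gamma^\kappa\le\gamma$ for all $t$, the degrees at $d_0,d_1,\ldots$ form an admissible run. By Lemma~\ref{lem:recur}, $M$ is recurrent. So hardness follows from (P1), and membership from Lemma~\ref{lem:analytic}.

Finally, Lemma~\ref{lem:recur} holds for every continuous $t$-norm. Hence the sentence $\chi_M$ of variant 1 is valid over all of them if $M$ is not recurrent, and it fails over the product if $M$ is recurrent. The upper bound is the last claim of Lemma~\ref{lem:analytic}.
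\end{pf}

\end{document}
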